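\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{retheorem}{Theorem \ref{thm:main}}
\newtheorem*{reproposition}{Proposition \ref{prop:range}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\vU}{\boldsymbol{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ATP}{\texttt{ATP}}

\title{A Short Proof of Generalization for\\ Adaptive Test-Time Personalization}
\author{Claude}
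\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-time personalization lets a new client of a federated system adapt a global model without labels. Bao, Wei, Wang and He proved that the adaptation rates learned by their algorithm {\ATP} generalize to such clients. Their proof combines two levels of concentration with a covering of the hypothesis space. In this paper, we give a three-step proof that needs neither device: it bounds the generalization gap at one random vector of adaptation rates from above and from below. The resulting bound has better constants and does not need independence within a client. It implies the original inequality for every tolerance at which that inequality is valid in all dimensions. At the other tolerances the original covering factor is below one, and we show by a counterexample that the inequality as printed can fail. Our bound holds there with the factor replaced by one.
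\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a shared model without pooling their data \cite{fedavg}. A client that joins after training may have its own data distribution and no labels. For this situation, Bao, Wei, Wang and He \cite{atp} proposed {\ATP}, which learns on labeled source clients how far each module of the model should move during unsupervised adaptation. Their main theorem \cite[Theorem 5.1]{atp} says that the source error is close to the population error, simultaneously for all adaptation rates in a ball.

A proof has to deal with two obstacles. First, batches from one client are dependent, because they share a random distribution. Bao et al.\ therefore concentrate over batches and over clients separately, and divide the tolerance between the two. Second, the ball contains infinitely many hypotheses. They therefore import a covering-number estimate and take a union bound over the cover.

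The first obstacle disappears if each client's whole dataset is treated as one observation. For the second, we use the following fact.
\begin{quote}
\textit{If some hypothesis generalizes badly, then so does a definite fraction of the ball, and a random hypothesis will detect it.}
\end{quote}
Both ideas have appeared in other settings, as we explain in Section \ref{sec:related}. Together they reduce the theorem to one use of Hoeffding's inequality. \textit{This paper makes three contributions.}
\begin{itemize}
\item We identify a range restriction that the original statement needs. (Section \ref{sec:motivation})
\item We state a sharper bound that holds at every tolerance. (Section \ref{sec:theory})
\item We prove this bound from the definitions in three short steps. (Appendix \ref{app:main})
\end{itemize}

\section{Related works}\label{sec:related}

\textbf{Generalization to new clients} is commonly studied by splitting the error into an out-of-sample gap and a participation gap \cite{yuan}. Hu, Li and Liu \cite{hu} obtain fast rates from such a split, and Filatrella, Thobaben and Skoglund \cite{hier} extend it to deeper sampling hierarchies. The proof in \cite{atp} follows the same pattern. It is the only earlier proof of this theorem that we know of.

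\medskip\noindent
\textbf{Meta-learning} has the same sampling structure, with tasks in place of clients. Maurer \cite{maurer} treats the datasets of the tasks as i.i.d.\ observations, and Chen et al.\ \cite{chen} obtain bounds that depend on the number of tasks but not on their size. Our concentration step adopts this viewpoint.

\medskip\noindent
\textbf{Shrinking a convex set toward an optimum} produces a set of nearly optimal points whose volume is known. Blum and Kalai \cite{bk} used this to analyze universal portfolios. It also appears in online convex optimization \cite{hak} and in random search for Lipschitz functions \cite{zs}. We apply it to the generalization gap.

\paragraph{Comparison with Lee, Yun and Jun \cite{lee}}
The closest argument we know is their construction of confidence sequences for generalized linear models. They combine a Lipschitz estimate with a uniform prior on a convex set and a uniform posterior on a shrunken copy. Our geometric step is the same as theirs. They insert it into a PAC-Bayes bound for a likelihood-ratio martingale, whereas here it suffices to compare the probabilities of two events.

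\section{Motivation}\label{sec:motivation}

This section recalls the setting and the theorem of \cite{atp}, and then examines the range in which that theorem can hold.

\subsection{Generalization in test-time personalization}\label{subsec:setting}

\paragraph{Preliminary}
A model $f(\vx;\vw)$ outputs a probability vector over the classes, and labels $\vy$ are one-hot. The parameter $\vw$ is the concatenation of $d$ modules $\vw^{[1]},\dots,\vw^{[d]}$. A global parameter $\vw_G$ is fixed. From $\vw_G$ and an unlabeled batch $\vX$, {\ATP} computes an update direction $\vh(\vX)$. For a trainable module this is the negative gradient of the prediction entropy. For a running statistic it is the batch statistic minus the stored one. Adaptation rates $\va\in\bbR^d$ then give the parameter
\[
\vw^{[l]}(\va,\vX)=\vw_G^{[l]}+\alpha^{[l]}\vh^{[l]}(\vX),\qquad l=1,\dots,d.
\]
Let $L,H,R>0$ and $\cH=\{\va\in\bbR^d:\|\va\|_2\le R\}$. All maps are taken to be measurable. The two assumptions of \cite{atp} are:
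\begin{itemize}
\item[(A1)] $\|f(\vx;\vw)-f(\vx;\vw')\|_2\le L\|\vw-\vw'\|_2$ for all $\vx,\vw,\vw'$;
\item[(A2)] $\|\vh^{[l]}(\vX)\|_2\le H$ for every module $l$ and batch $\vX$.
\end{itemize}

\paragraph{Error rates}
Independently for $i=1,\dots,N$, source client $i$ draws a distribution from a meta-distribution $\cQ$, and then draws $K$ i.i.d.\ batches of size $B$ from that distribution. Its $k$-th batch has inputs $\vX_{ik}=(\vx_{ikb})_{b=1}^B$ and labels $(\vy_{ikb})_{b=1}^B$. Its error after adaptation is
\begin{equation}\label{eq:client}
\hat\varepsilon_i(\va)=\frac1{KB}\sum_{k=1}^K\sum_{b=1}^B
\Bigl(1-\vy_{ikb}^\top f\bigl(\vx_{ikb};\vw(\va,\vX_{ik})\bigr)\Bigr)\in[0,1].
\end{equation}
The source error, the population error and the generalization gap are\footnote{The displayed definition of $\hat\varepsilon$ in the appendix of \cite{atp} has $1/K$ in place of $1/N$. This is a misprint: the theorem and its proof use the average over clients.}
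\[
\hat\varepsilon(\va)=\frac1N\sum_{i=1}^N\hat\varepsilon_i(\va),\qquad
\varepsilon(\va)=\bbE\,\hat\varepsilon_1(\va),\qquad
G(\va)=|\varepsilon(\va)-\hat\varepsilon(\va)|.
\]
The expectation is over both sampling stages. By linearity, $\varepsilon(\va)$ is the expected error on a fresh batch of a fresh client, which is the definition used in \cite{atp}.

\paragraph{The original bound}
Theorem 5.1 of \cite{atp} asserts that, under (A1) and (A2), every $\epsilon>0$ satisfies
\begin{equation}\label{eq:original}
\Pr\Bigl(\sup_{\va\in\cH}G(\va)\ge\epsilon\Bigr)\le
\Bigl(\frac{12LHR}{\epsilon}\Bigr)^d\cdot4\exp\Bigl(-\frac{NK\epsilon^2}{2(\sqrt K+1)^2}\Bigr).
\end{equation}

\subsection{Limitation of the covering estimate}

In \cite{atp}, the factor $(12LHR/\epsilon)^d$ bounds the number of balls in a cover of $\cH$. A cover has at least one ball, so that step tacitly assumes $\epsilon\le12LHR$. No other proof can remove this restriction.

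\begin{proposition}[The range restriction is necessary]\label{prop:range}
Fix $L,H,R,N,K,B$ and $\epsilon$ with $12LHR<\epsilon<1$. For all sufficiently large $d$, there are a model and a meta-distribution for which (A1) and (A2) hold but \eqref{eq:original} fails.
\end{proposition}

The proof is in Appendix \ref{app:range}, where we also check that the left side of \eqref{eq:original} is zero for $\epsilon\ge1$. The content of the theorem is therefore the range $\epsilon\le12LHR$. To cover all $\epsilon>0$, the factor should be read as $\max\{1,12LHR/\epsilon\}^d$.

\section{Theoretical analysis}\label{sec:theory}

We now state our bound and compare the two arguments. Appendix \ref{app:main} contains the complete proof.

\begin{theorem}[Generalization]\label{thm:main}
Under (A1) and (A2), for every fixed $\vw_G$ and every $\epsilon>0$,
\begin{equation}\label{eq:main}
\Pr\Bigl(\sup_{\va\in\cH}G(\va)\ge\epsilon\Bigr)\le
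\max\Bigl\{1,\frac{12LHR}{\epsilon}\Bigr\}^d\cdot2\exp\Bigl(-\frac{8N\epsilon^2}{9}\Bigr).
\end{equation}
In particular, \eqref{eq:original} holds whenever $\epsilon\le12LHR$.
\end{theorem}

Theorem \ref{thm:main} halves the leading constant and multiplies the exponent by more than $16/9$, for every $K$. The dependence on $K$ in \eqref{eq:original} is thus only a cost of dividing the tolerance between two sampling stages.

The proof draws one uniform point $\vU\in\cH$ and asks how likely it is that $G(\vU)\ge2\epsilon/3$. This event is rare because $\vU$ is independent of the data. But if $G$ reaches $\epsilon$ anywhere, the event occurs whenever $\vU$ falls in a shrunken copy of $\cH$ at that point.

Table \ref{tab:compare} lists the ingredients of both proofs. Treating clients as observations would by itself remove the split of the tolerance, but it would leave the covering estimate. The usual proof of that estimate constructs a maximal separated set, shows that it is a cover, and counts it by comparing the volumes of disjoint balls. The random point replaces this construction and the union bound by the volume of a single ball.

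\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
& Bao et al.\ \cite{atp} & This paper\\
\midrule
Lipschitz estimate for the error & yes & the same estimate\\
Hoeffding's inequality & over batches and over clients & over clients\\
Split between sampling stages & yes & no\\
Geometric input & cited covering-number bound & $\operatorname{vol}(t\cH)=t^d\operatorname{vol}(\cH)$\\
Union bound over a cover & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The generalization theorem for {\ATP} follows from estimating one probability in two ways. The argument improves the constants and gives a statement that is correct at every tolerance. It would be interesting to find an equally short analysis when the global model is learned from the same data as the adaptation rates.

\begin{thebibliography}{99}
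\small
\bibitem{atp} W. Bao, T. Wei, H. Wang and J. He. Adaptive test-time personalization for federated learning. \emph{NeurIPS}, 2023. arXiv:2310.18816.
\bibitem{bk} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.
\bibitem{chen} J. Chen, X.-M. Wu, Y. Li, Q. Li, L.-M. Zhan and F.-L. Chung. A closer look at the training strategy for modern meta-learning. \emph{NeurIPS}, 2020.
\bibitem{hier} D. Filatrella, R. Thobaben and M. Skoglund. A hierarchical sampling framework for bounding the generalization error of federated learning. arXiv:2605.03499, 2026.
\bibitem{hak} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
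\bibitem{hu} X. Hu, S. Li and Y. Liu. Generalization bounds for federated learning: fast rates, unparticipating clients and unbounded losses. \emph{ICLR}, 2023.
\bibitem{lee} J. Lee, S.-Y. Yun and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. \emph{NeurIPS}, 2024. arXiv:2407.13977.
\bibitem{maurer} A. Maurer. Algorithmic stability and meta-learning. \emph{Journal of Machine Learning Research}, 6:967--994, 2005.
\bibitem{fedavg} H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{yuan} H. Yuan, W. Morningstar, L. Ning and K. Singhal. What do we mean by generalization in federated learning? \emph{ICLR}, 2022. arXiv:2110.14216.
\bibitem{zs} Z. B. Zabinsky and R. L. Smith. Pure adaptive search in global optimization. \emph{Mathematical Programming}, 53:323--338, 1992.
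\end{thebibliography}

\appendix

\section{More discussions}

\paragraph{Dependence within a client}
The proof of Theorem \ref{thm:main} needs only that the $N$ client datasets are i.i.d., with $\varepsilon(\va)=\bbE\,\hat\varepsilon_1(\va)$. The batches of one client may depend on each other arbitrarily. The proof also covers the online variant of {\ATP}, which replaces $\vh(\vX_{ik})$ by $\frac1k\sum_{s\le k}\vh(\vX_{is})$, since these averages obey the bound in (A2). In that case $\varepsilon(\va)$ is the expected average error over a new client's first $K$ batches.

\paragraph{Limitations}
As in \cite{atp}, the global model is fixed independently of the sample. We do not claim that the constants in \eqref{eq:main} are optimal.

\section{Theoretical analysis}

\subsection{Range analysis (proof of Proposition \ref{prop:range})}\label{app:range}

\begin{reproposition}
Fix $L,H,R,N,K,B$ and $\epsilon$ with $12LHR<\epsilon<1$. For all sufficiently large $d$, there are a model and a meta-distribution for which (A1) and (A2) hold but \eqref{eq:original} fails.
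\end{reproposition}

\begin{proof}
Take two classes, $d$ trainable modules, and the constant model $f\equiv(p,1-p)$ with $p=(1+\sqrt\epsilon)/2$. Then $\vh=\boldsymbol0$, so (A1) and (A2) hold. With probability $\sqrt\epsilon$, let a client have only labels of the first class, so that its error is $1-p$. Otherwise let it have only labels of the second class, so that its error is $p$. The population error is $p-\sqrt\epsilon\,(2p-1)=p-\epsilon$.

With probability $(1-\sqrt\epsilon)^N$, all source clients are of the second kind, and then $G(\boldsymbol0)=\epsilon$. This probability is positive and does not depend on $d$, while the right side of \eqref{eq:original} tends to zero as $d\to\infty$.
\end{proof}

\begin{remark}
The same example violates \eqref{eq:original} for any fixed $d$ once $R$ is small enough.
\end{remark}

\begin{remark}
For $\epsilon\ge1$ the left side of \eqref{eq:original} is zero. Indeed $G\le1$, and equality is possible only on the deterministic set $S=\{\va\in\cH:\varepsilon(\va)\in\{0,1\}\}$. At each point of $S$ we have $G=0$ almost surely, since a $[0,1]$-valued variable with mean $0$ or $1$ is almost surely constant. Hence, almost surely, $G$ vanishes on a countable dense subset of $S$, and by continuity (Step 1 below) on all of $S$.
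\end{remark}

\subsection{Generalization analysis (proof of Theorem \ref{thm:main})}\label{app:main}

We use one classical inequality, and include its standard proof for completeness.

\begin{lemma}[Hoeffding's inequality \cite{hoeffding}]\label{lem:hoeffding}
If $Z_1,\dots,Z_N$ are i.i.d.\ in $[0,1]$ with mean $\mu$, then $\Pr(|\frac1N\sum_iZ_i-\mu|\ge s)\le2e^{-2Ns^2}$ for all $s>0$.
\end{lemma}

\begin{proof}
Let $\psi(\lambda)=\log\bbE e^{\lambda(Z_1-\mu)}$, so $\psi(0)=\psi'(0)=0$. The value $\psi''(\lambda)$ is the variance of an exponentially tilted law on $[0,1]$, hence at most $1/4$. Thus $\psi(\lambda)\le\lambda^2/8$, and Markov's inequality bounds each tail by $\exp(N\psi(\pm4s)-4Ns^2)\le e^{-2Ns^2}$.
\end{proof}

\begin{retheorem}
Under (A1) and (A2), for every fixed $\vw_G$ and every $\epsilon>0$,
\[
\Pr\Bigl(\sup_{\va\in\cH}G(\va)\ge\epsilon\Bigr)\le t^{-d}\cdot2e^{-8N\epsilon^2/9},
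\qquad\text{where } t=\min\Bigl\{1,\frac{\epsilon}{12LHR}\Bigr\}.
\]
In particular, \eqref{eq:original} holds whenever $\epsilon\le12LHR$.
\end{retheorem}

\begin{proof}
Let $\vU$ be uniformly distributed on $\cH$ and independent of the data.

\smallskip
\textit{Step 1: the gap is Lipschitz.} By (A2),
\[
\|\vw(\va,\vX)-\vw(\va',\vX)\|_2^2
=\sum_{l=1}^d\bigl(\alpha^{[l]}-\alpha'^{[l]}\bigr)^2\|\vh^{[l]}(\vX)\|_2^2
\le H^2\|\va-\va'\|_2^2.
\]
By (A1) and $\|\vy\|_2=1$, each summand in \eqref{eq:client} is therefore $LH$-Lipschitz in $\va$. Averages and expectations preserve this property, so $G$ is $2LH$-Lipschitz.

\smallskip
\textit{Step 2: upper bound.} Given $\vU=\va$, the client errors $\hat\varepsilon_1(\va),\dots,\hat\varepsilon_N(\va)$ are i.i.d.\ in $[0,1]$ with mean $\varepsilon(\va)$. Lemma \ref{lem:hoeffding}, averaged over $\vU$, gives
\begin{equation}\label{eq:upper}
\Pr\bigl(G(\vU)\ge2\epsilon/3\bigr)\le2e^{-8N\epsilon^2/9}.
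\end{equation}

\textit{Step 3: lower bound.} Fix data for which $\sup_{\cH}G\ge\epsilon$. By compactness, $G(\va^*)\ge\epsilon$ for some $\va^*\in\cH$. The ball $(1-t)\va^*+t\cH$ lies in $\cH$ by convexity, so it contains $\vU$ with probability $t^d$. Its points are within $2Rt$ of $\va^*$, so on this ball Step 1 gives $G\ge\epsilon-4LHRt\ge2\epsilon/3$. Averaging over the data,
\begin{equation}\label{eq:lower}
\Pr\bigl(G(\vU)\ge2\epsilon/3\bigr)\ge t^d\,\Pr\Bigl(\sup_{\va\in\cH}G(\va)\ge\epsilon\Bigr).
\end{equation}

Together, \eqref{eq:upper} and \eqref{eq:lower} prove the bound. If $\epsilon\le12LHR$, then $t^{-d}=(12LHR/\epsilon)^d$, and \eqref{eq:original} follows from $\frac{K}{2(\sqrt K+1)^2}<\frac12<\frac89$.
\end{proof}

\begin{remark}
The gap $G$ is measurable in the data and continuous in $\va$, so $G(\vU)$ and $\sup_{\cH}G$ are random variables. No measurable choice of $\va^*$ is needed, because Step 3 uses it only to bound a probability over $\vU$ for each fixed dataset.
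\end{remark}

\end{document}
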